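\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{defn}[thm]{Definition}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\textsf{Price-XOS}}
\newcommand{\hedge}{\textsf{Hedge}}
\newcommand{\promote}{\textsf{Promote}}
\newcommand{\boxed@}{}
\newcommand{\MyFrame}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\begin{document}

\title{Repricing or Bundling Beats One Half\\ in XOS Markets with Known Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who knows the buyers' valuations posts anonymous prices. Buyers arrive in an adversarial order and break ties adversarially. For XOS valuations, which include all submodular valuations, charging half of each item's contribution to an optimal allocation guarantees half of the optimal social welfare. We show that one half can be beaten if the seller may either change prices or form bundles. Our main result is a dynamic item pricing scheme that obtains a $0.501$ fraction of the optimal welfare in every XOS market. Given any allocation, the scheme obtains a $0.501$ fraction of its welfare in polynomial time, using demand and XOS queries. We also prove the existence of static bundle prices that obtain a $0.5005$ fraction of the optimal welfare in every XOS market.
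\end{abstract}

\section{Introduction}

A seller who does not know who will come next has a simple way to protect herself. She fixes an optimal allocation and prices every item at half of its contribution to it. An item that is sold brings in that half as revenue. An item that is never sold was available to its intended buyer, and guaranteed that buyer the other half as utility. For XOS valuations this yields half of the optimal welfare \cite{FGL15}.

The analysis cannot be improved for these prices. Suppose that Alice wants one of two items, $a$ or $b$, and values either at one, while Bob values only $b$, also at one. Both items are priced at $1/2$. Alice may come first and take $b$, and then half of the welfare is gone. Recomputing the half prices after each sale is of no use, since all the harm is done by the first sale.

Cohen-Addad, Eden, Feldman and Fiat \cite{CEFF16} showed that in a matching market such as this one, suitable dynamic prices avoid the loss entirely. They also showed that some loss is unavoidable for coverage valuations. For markets in which the optimum is out of reach they offered static bundle prices, again with a guarantee of one half. They pointed out that one half is tight when the seller knows only distributions over valuations, and asked where between $1/2$ and $2/3$ the guarantee of static pricing lies when she knows the valuations themselves. Their model has four types of pricing schemes: static or dynamic, with prices on items or on bundles. We know of no published guarantee above one half for submodular valuations under any of the four.

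The difficulty is that the seller cannot keep every buyer on her intended bundle. Walrasian prices need not exist, and item prices that support an allocation may support only very poor ones \cite{FGL13,FGLstable}. The seller must therefore allow some buyers to stray, and must arrange beforehand that this costs less than a factor of two. We show that she can.

\medskip
\noindent{\bf Main Theorem:} Every market with known XOS valuations has a dynamic item pricing scheme that obtains at least $0.501\cdot\OPT$, whatever the arrival order and however ties are broken. Given any allocation of welfare $W$, a scheme that obtains at least $0.501\cdot W$ can be run in polynomial time with demand and XOS queries.
\medskip

The scheme turns a buyer's temptation into collateral. A buyer who is attracted by items intended for others is made a \emph{backer} of these items. Their prices rise, the prices of her own items fall, and the items she backs keep some guaranteed worth even if their intended buyers leave without them. We keep track of this worth by a potential function, and show that when neither of two local moves increases it, every purchase pays for the potential it destroys.

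A seller who cannot change prices can beat one half by bundling.

\begin{itemize}
\item Every market with known XOS valuations has static bundle prices that obtain at least $0.5005\cdot\OPT$, whatever the arrival order and however ties are broken (Theorem~\ref{thm:bundle}). The bundles are those of an optimal allocation. So the guarantee of one half for static bundle prices in \cite{CEFF16} is not tight for XOS valuations.
\end{itemize}

These results have limits. The improvements are small, and we do not determine the best constants. The second result is an existence theorem, as its proof uses worst-case arrival orders that we do not know how to find efficiently. We also do not settle the question from \cite{CEFF16} of whether dynamic item prices can be optimal in every gross substitutes market.

\subsection{Related Work}

The guarantee of one half for XOS valuations is due to Feldman, Gravin and Lucier \cite{FGL15}, and was placed in a general framework in \cite{DFKL17}. It holds in the Bayesian setting, where it is tight already for one item. The division of welfare into revenue and utility, and the idea of choosing a price that balances the two, go back to the prophet inequality of Samuel-Cahn \cite{SC84}. We use both. Bundle prices were studied in \cite{FGL13}. For a uniformly random arrival order, time-dependent prices give $1-1/e$ for XOS valuations \cite{EHKS18}.

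With known valuations and an adversarial order, one half has been beaten in special markets. Eden, Feige and Feldman \cite{EFF19} obtain $1/2+1/86$ by static prices for unit-demand buyers with values in $\{0,1\}$. Their proof exploits paths in the graph that records which buyer can take which other buyer's item. Our use of two consecutive deviations in Section~\ref{sec:bundle} is inspired by this. For identical items, Ezra, Feldman, Roughgarden and Suksompong \cite{EFRS18} obtain $2/3$ by static item prices for submodular buyers, and show that such prices cannot guarantee more than $1-1/e$ for XOS buyers.

Work on dynamic prices since \cite{CEFF16} has concentrated on exact optimality. It covers various multi-demand markets \cite{BEF20,BBS21,PX22} and some markets with two matroid rank buyers \cite{BKK21}. Berger, Eden and Feldman \cite{BEF20} show that any valuation outside gross substitutes can be combined with unit-demand buyers so that no dynamic item pricing is optimal. Approximation is thus unavoidable for submodular and XOS valuations.

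\subsection{Paper Structure}

Section~\ref{sec:model} defines the markets and the pricing schemes. Section~\ref{sec:dynamic} presents the dynamic item pricing scheme and proves the Main Theorem. Section~\ref{sec:bundle} treats static bundle prices, and can be read independently of Section~\ref{sec:dynamic}.

\section{Model and Preliminaries}\label{sec:model}

We use the model of \cite{CEFF16}. There are $n$ buyers and a finite set $I$ of indivisible items. Buyer $i$ has a monotone valuation $v_i:2^I\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$, which is known to the seller. The \emph{welfare} of an allocation of disjoint sets $O_1,\dots,O_n$ is $\sum_i v_i(O_i)$, and $\OPT$ is its maximum. For a vector $x$ we write $x(S)=\sum_{j\in S}x_j$, and for a number $z$ we write $z^+=\max\{z,0\}$.

Buyers arrive one at a time. At prices $p\ge 0$, an arriving buyer $i$ purchases a \emph{demanded} set, that is, a set $S$ of unsold items that maximizes her utility $v_i(S)-p(S)$.

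\medskip
\noindent{\bf Dynamic Item Pricing Scheme:} Before every arrival the seller prices the unsold items. She knows which buyers remain, but not which of them is next.

\medskip
\noindent{\bf Static Bundle Pricing Scheme:} Before the first arrival the seller partitions the items into bundles and prices the bundles. Each buyer purchases a utility-maximizing collection of unsold bundles.
\medskip

A scheme \emph{obtains} welfare $W$ if the welfare is at least $W$ for every arrival order and every choice among demanded sets.

\subsection{Classes of Valuations}

A \emph{clause} of a valuation $v$ is a vector $a\ge0$ with $a(S)\le v(S)$ for all $S$. Lowering entries of a clause, while keeping them nonnegative, gives a clause. A clause \emph{supports} $T$ if it vanishes outside $T$ and $a(T)=v(T)$.

\medskip
\noindent{\bf XOS valuations:} A valuation is XOS if every set has a supporting clause. Equivalently, it is a maximum of additive valuations. Every monotone submodular valuation is XOS \cite{LLN06}.
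\medskip

A \emph{demand query} returns a demanded set at given prices, and an \emph{XOS query} returns a clause supporting a given set \cite{DNS10}. In statements about running time, all numbers are rational with polynomially many bits.

\begin{obs}\label{obs:clause}
If $T$ is demanded at prices $p$ and $a$ supports $T$, then $a_j\ge p_j$ for every $j\in T$.
\end{obs}
\begin{proof}
We have $p_j\le v(T)-v(T\setminus\{j\})\le a(T)-a(T\setminus\{j\})=a_j$.
\end{proof}

\section{A Dynamic Item Pricing Scheme for XOS Markets}\label{sec:dynamic}

The scheme maintains a \emph{plan} for the remaining buyers and the unsold items, and reads the prices off the plan. Every remaining buyer has a \emph{level} $t\in\{0,5,6,\dots,40\}$, which measures how much the seller relies on her interest in items other than her own. With the levels we associate the constants
\[
\gamma_t=\frac{t}{100},\qquad c_0=0.501,\qquad c_t=\frac12-\frac{t(t+1)}{9840}\quad(5\le t\le 40).
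\]
The numbers $c_t$ decrease with $t$, we have $c_{40}=1/3$, and
\begin{equation}\label{eq:rec}
t\,(c_t-c_{t+1})=1-2c_t\qquad(5\le t<40).
\end{equation}

Besides the levels, a plan specifies the following for every unsold item $j$.
\begin{itemize}
\item At most one \emph{owner}, and a number $w_j\ge0$. We write $c(j)=c_t$ if the owner has level $t$. If there is no owner, then $w_j=c(j)=0$.
\item At most one \emph{backer}, and a number $y_j\ge0$. The backer has a positive level and is not the owner. The \emph{pledge} on $j$ is $f_j=\gamma_t y_j$, where $t$ is the level of the backer. If there is no backer, then $y_j=f_j=0$.
\end{itemize}
Ownership and backing are only the seller's bookkeeping, and any buyer may purchase any unsold item. Let $O_i$ and $B_i$ be the sets of items that $i$ owns and backs. We require that both
\begin{equation}\label{eq:valid}
(w_j)_{j\in O_i}\qquad\text{and}\qquad\bigl(y_j+c(j)w_j\bigr)_{j\in B_i},
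\end{equation}
extended by zeros, be clauses of $v_i$. This requirement is preserved when we delete an item, remove the owner or the backer of an item, or raise a level, because none of these operations increases an entry in \eqref{eq:valid}.

Let $r_j=(w_j-f_j)^+$. The \emph{price} of $j$, its \emph{worth}, and the \emph{potential} of the plan are
\begin{equation}\label{eq:price}
p_j=f_j+c(j)r_j,\qquad V_j=\tfrac34 f_j+c(j)r_j,\qquad \Phi=\sum_j V_j .
\end{equation}
The following is immediate from these formulas.

\begin{obs}\label{obs:shape}
We have $p_j\ge c(j)w_j$. For fixed $c(j)$ and $w_j$, the worth $V_j$ is a convex function of $f_j$. It equals $c(j)w_j$ at $f_j=0$, and its slopes lie in $[0.249,\,0.75]$.
\end{obs}

Let $\lambda=0.249\,\gamma_5=0.01245$. The scheme changes the plan by two moves.

\medskip
\noindent$\hedge(i)$, for a buyer $i$ of level $0$. Let $T$ be a set of unsold items that $i$ demands at the auxiliary prices
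\begin{equation}\label{eq:aux}
\tilde p_j=p_j+20f_j+\frac{c_0}{\lambda}\,r_j\,\one[j\in O_i],
\end{equation}
and let $a$ be a clause of $v_i$ supporting $T$. Buyer $i$ gives up ownership of the items of $T\cap O_i$ and moves to level $5$. She then becomes the backer of every $j\in T$, replacing any earlier backer, with $y_j=a_j-p_j$. Here $p$ denotes the prices before the move.

\medskip
\noindent$\promote(i)$, for a buyer $i$ of level $t$ with $5\le t<40$. Her level becomes $t+1$. All owners, backers and numbers $w_j,y_j$ stay the same.
\medskip

Both moves produce plans. For $\promote$ this was noted above. For $\hedge$, Observation~\ref{obs:clause} gives $a_j\ge\tilde p_j$, so $y_j\ge0$, and Observation~\ref{obs:shape} gives $y_j+c(j)w_j\le a_j$. Buyer $i$ backed nothing before the move, so her second vector in \eqref{eq:valid} is dominated by $a$.

\MyFrame{\alg\\
\textbf{Input:} XOS valuations and an allocation $O_1,\dots,O_n$ of welfare $W$.
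\begin{enumerate}
\item Give every buyer $i$ level $0$, make her the owner of $O_i$, and let $(w_j)_{j\in O_i}$ be a clause supporting $O_i$. There are no backers.
\item While buyers remain:
\begin{enumerate}
\item As long as the move available to some buyer strictly increases $\Phi$, apply it.
\item Post the prices $p$ of \eqref{eq:price}.
\item When buyer $i$ arrives and purchases $S$, remove $i$ as an owner and as a backer, and delete $i$ and the items of $S$ from the plan.
\end{enumerate}
\end{enumerate}}

\MyFrame{\textbf{[Example]} In the market of the introduction, Alice initially owns $a$ and Bob owns $b$. Both prices are $0.501$, and $\Phi=1.002$. The move $\hedge(\text{Alice})$ makes her the backer of $b$ with $y_b=0.499$, and raises $\Phi$ to about $1.004$. One promotion follows, after which no move is profitable. The posted prices are $p_a\approx0.496$ and $p_b\approx0.516$, so Alice takes $a$. In larger markets a hedge need not remove the temptation, and the analysis does not assume that it does.}

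\begin{obs}\label{obs:time}
\alg\ makes at most $36n$ moves. It runs in polynomial time and uses $O(n^2)$ demand and XOS queries.
\end{obs}
\begin{proof}
Every move raises a level, and levels never fall. After each move or arrival we compute at most one candidate move per buyer, using at most two queries for it. Sold items are excluded from a demand query by a prohibitive price. Each $y_j$ is assigned at most $n$ times, by a constant number of additions and multiplications by fixed rationals, so all numbers have polynomially many bits.
\end{proof}

The property we need from a plan is that no purchase destroys more potential than the value it creates.

\begin{defn}[good plans]
A plan with potential $\Phi$ is \emph{good} if for every remaining buyer $i$ and every set $S$ that she demands at its prices,
\[
v_i(S)+\Phi'\ge\Phi,
\]
where $\Phi'$ is the potential after Step 2(c).
\end{defn}

\begin{thm}\label{thm:good}
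If the plan is good whenever prices are posted, then \alg\ obtains welfare at least $0.501\cdot W$.
\end{thm}
\begin{proof}
Consider the welfare of the buyers who have left plus the current potential. This sum starts at $c_0W$. It increases in Step 2(a) and does not decrease in Step 2(c). At the end there are no owners or backers, so the potential is zero.
\end{proof}

It remains to show that the plan is good when Step 2(a) stops. Fix a plan and a buyer $i$ of level $t$. Let $U$ be her maximum utility at the prices $p$, and let
\[
R=r(O_i),\qquad H=\sum_{j\in B_i}\bigl(V_j-c(j)w_j\bigr).
\]
We first account for her purchase.

\begin{lemma}\label{lem:account}
If $i$ purchases a demanded set $S$, then
\[
v_i(S)+\Phi'-\Phi\ \ge\ U+\tfrac14 f(S)+c_t\,r(S\cap O_i)-(c_tR+H).
\]
\end{lemma}
\begin{proof}
Removing $i$ lowers the worth of $j\in O_i$ by $c_tr_j$, and that of $j\in B_i$ by $V_j-c(j)w_j\ge0$. The two sets are disjoint and no other item is affected, so the potential falls by $c_tR+H$. After this, the worth of any item $j$ is at most
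\[
V_j-c_tr_j\one[j\in O_i]=p_j-\tfrac14f_j-c_tr_j\one[j\in O_i].
\]
Deleting $S$ therefore costs at most $p(S)-\frac14f(S)-c_t\,r(S\cap O_i)$. Finally, $v_i(S)=U+p(S)$.
\end{proof}

Each of the two clauses in \eqref{eq:valid} gives a lower bound on her utility.

\begin{lemma}\label{lem:utility}
$(1-c_t)R\le U$ and $H\le\dfrac34\cdot\dfrac{\gamma_t}{1-\gamma_t}\,U$.
\end{lemma}
\begin{proof}
An item $j\in O_i$ with $r_j>0$ has $w_j-p_j=(1-c_t)r_j$. Buying all such items gives utility at least $(1-c_t)R$.

An item $j\in B_i$ has $y_j+c(j)w_j-p_j\ge y_j-f_j=(1-\gamma_t)y_j$. Buying $B_i$ shows that $U\ge(1-\gamma_t)\,y(B_i)$. By Observation~\ref{obs:shape}, $H\le\frac34f(B_i)=\frac34\gamma_t\,y(B_i)$.
\end{proof}

We now treat buyers of positive level. For them it does not matter which demanded set is purchased.

\begin{lemma}\label{lem:positive}
Suppose that $t=40$, or that $5\le t<40$ and $\promote(i)$ does not increase $\Phi$. Then $v_i(S)+\Phi'\ge\Phi$ for every demanded set $S$.
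\end{lemma}
\begin{proof}
By Lemma~\ref{lem:account} it suffices to show that $c_tR+H\le U$. For $t=40$ we have $c_t=1/3$ and $\gamma_t=2/5$, and Lemma~\ref{lem:utility} gives $c_tR\le U/2$ and $H\le U/2$.

Let $t<40$. The promotion does not change the pledges on $O_i$, since $i$ backs none of these items. It therefore lowers their total worth by exactly $(c_t-c_{t+1})R$. It multiplies the pledges on $B_i$ by $1+1/t$. By the convexity in Observation~\ref{obs:shape}, this raises their total worth by at least $H/t$. As $\Phi$ does not increase, \eqref{eq:rec} gives
\[
H\le t\,(c_t-c_{t+1})R=(1-2c_t)R .
\]
Hence $c_tR+H\le(1-c_t)R\le U$, by Lemma~\ref{lem:utility}.
\end{proof}

A buyer of level $0$ is credited with more than half of $R$, so her utility alone may not pay for her departure. However, if hedging her is unprofitable, then either her utility is high, or every set she demands contains enough of her own items or of pledged items. These supply what is missing.

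\begin{lemma}\label{lem:zero}
Suppose that $t=0$ and $\hedge(i)$ does not increase $\Phi$. Then $v_i(S)+\Phi'\ge\Phi$ for every demanded set $S$.
\end{lemma}
\begin{proof}
We bound the effect of the three steps of the move, in terms of the quantities before the move. Giving up $T\cap O_i$ lowers $\Phi$ by $c_0\,r(T\cap O_i)$. Moving to level $5$ lowers it by at most $(c_0-c_5)R$. The last step changes the pledge on $j\in T$ from $f_j$ to $(a_j-p_j)/20$. The new pledge is at least $f_j$, because $a_j\ge\tilde p_j$. By Observation~\ref{obs:shape}, this step raises the worth of $j$ by at least
\[
0.249\left(\frac{a_j-p_j}{20}-f_j\right)=\lambda\,(a_j-p_j-20f_j).
\]
By \eqref{eq:aux}, the total change in $\Phi$ is at least $\lambda\bigl(v_i(T)-\tilde p(T)\bigr)-(c_0-c_5)R$.

This quantity is nonpositive by assumption. Since $T$ is demanded at $\tilde p$, it remains nonpositive when $T$ is replaced by $S$. Expanding $\tilde p(S)$ and using $v_i(S)-p(S)=U$, we get
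\[
0.249\,f(S)+c_0\,r(S\cap O_i)\ \ge\ \lambda U-(c_0-c_5)R .
\]
A buyer of level $0$ backs nothing, so $H=0$. Lemmas~\ref{lem:account} and~\ref{lem:utility} now give
\[
v_i(S)+\Phi'-\Phi\ \ge\ (1+\lambda)U-(2c_0-c_5)R\ \ge\ \bigl[(1+\lambda)(1-c_0)-(2c_0-c_5)\bigr]R .
\]
The bracket is positive, because
\[
(1+\lambda)(1-c_0)=1.01245\cdot0.499>0.5052
\qquad\text{and}\qquad
2c_0-c_5=0.502+\tfrac{30}{9840}<0.5051. \qedhere
\]
\end{proof}

By Lemmas~\ref{lem:positive} and~\ref{lem:zero}, the plan is good whenever Step 2(a) stops. The Main Theorem follows from Theorem~\ref{thm:good} and Observation~\ref{obs:time}, where for its first statement we start from an optimal allocation.

\section{Static Bundle Prices for XOS Valuations}\label{sec:bundle}

In this section the prices are set once. We try two price vectors close to the half prices. If both fail, the two failures reveal buyers who are drawn to another buyer's bundle, whose owner is in turn drawn elsewhere. From these we build a third price vector that cannot fail.

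\begin{thm}\label{thm:bundle}
Every market with known XOS valuations has a static bundle pricing scheme that obtains at least $0.5005\cdot\OPT$.
\end{thm}

We may assume that $\OPT>0$, and scale the valuations so that $\OPT=2$. By monotonicity there is an optimal allocation $O_1,\dots,O_n$ that allocates all items, and in which every nonempty $O_i$ has positive value to buyer $i$. Let $G=\{i:O_i\ne\emptyset\}$. The bundles for sale are the sets $O_i$ with $i\in G$, and we call $O_i$ \emph{bundle $i$}. The valuations induced on subsets of $G$ are XOS. Let $h_i=v_i(O_i)/2>0$, so that $h(G)=1$.

A \emph{run} is an arrival order together with a choice of demanded sets. It is \emph{bad} if its welfare is below $1.001$. We must find prices that have no bad run. For $Z\subseteq G$, let $U_i(Z,q)$ be the maximum utility of buyer $i$ from subsets of $Z$ at prices $q$.

\begin{lemma}\label{lem:robust}
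A run at prices $q$ that leaves the set $X$ unsold has welfare at least $q(G\setminus X)+\sum_{i\in G}U_i(X,q)$.
\end{lemma}
\begin{proof}
Welfare is revenue plus utility. All utilities are nonnegative, and every bundle of $X$ was available to every buyer.
\end{proof}

\begin{lemma}\label{lem:bad}
Let $\delta\ge0$, and suppose that a bad run at prices $h+\delta$ leaves $X$ unsold. Then $\delta(X)>(\delta(G)-0.001)/2$. Moreover, there are disjoint sets $S_i\subseteq G\setminus X$ for $i\in X$, and a vector $\sigma\ge0$ that vanishes outside their union, such that for every $i\in X$,
\[
\sigma(S_i)\ge h_i-\delta_i\qquad\text{and}\qquad v_i(A)\ge h(A)+\sigma(A)\ \text{ for all }A\subseteq S_i .
\]
\end{lemma}
\begin{proof}
A buyer $i\in X$ could have purchased bundle $i$, with utility $h_i-\delta_i$. By Lemma~\ref{lem:robust} the welfare is at least $(h+\delta)(G\setminus X)+(h-\delta)(X)=1+\delta(G)-2\delta(X)$. This proves the first claim.

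Let $S_i$ be the set that $i\in X$ purchased, let $a$ be a clause supporting it, and put $\sigma_j=a_j-h_j$ for $j\in S_i$. By Observation~\ref{obs:clause}, $\sigma_j\ge0$. The sum $\sigma(S_i)=v_i(S_i)-h(S_i)$ is at least her utility, which is at least $h_i-\delta_i$. The last inequality of the lemma holds because $a$ is a clause.
\end{proof}

\noindent{\bf The first prices.} Consider the prices $h+h/20$. If they have no bad run we are done. Otherwise Lemma~\ref{lem:bad} gives a set $X_1$ with $h(X_1)>0.49$, sets $S_i$ for $i\in X_1$, and a vector $\sigma$. Lowering $\sigma$ if necessary, we assume that $\sigma(S_i)=0.95\,h_i$ for $i\in X_1$. We put $S_i=\emptyset$ for $i\notin X_1$. Then $\sigma(G)>0.46$, and $\sigma$ vanishes on $X_1$. Define
\[
e_j=\frac{\sigma_j}{4},\qquad \theta_j=\min\Bigl\{1,\frac{e_j}{h_j}\Bigr\},\qquad d_j=\theta_j\sigma_j .
\]
We have $d_j\ge0.45\,\sigma_j-0.2025\,h_j$. This is clear if $\theta_j=1$, and otherwise the difference between the two sides is $(\sigma_j-0.9h_j)^2/(4h_j)$. Summing over $j\notin X_1$ gives
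\[
d(G)>0.45\cdot0.46-0.2025\cdot0.51>0.1 .
\]

\noindent{\bf The second prices.} Consider the prices $h+d/25$. Again we may assume that they have a bad run, with unsold set $X_2$. Let $M=\{j\in X_2:\sigma_j>0\}$. By Lemma~\ref{lem:bad},
\begin{equation}\label{eq:dM}
d(M)=d(X_2)>\frac{d(G)-0.025}{2}>0.0375 .
\end{equation}
The lemma also gives disjoint sets $T_j\subseteq G\setminus M$ for $j\in M$, and a vector $\tau\ge0$. Since $d_j\le\sigma_j$, they satisfy
\begin{equation}\label{eq:tau}
\tau(T_j)\ge h_j-\frac{\sigma_j}{25}\qquad\text{and}\qquad v_j(A)\ge h(A)+\tau(A)\ \text{ for all }A\subseteq T_j .
\end{equation}
Note that $M$ is disjoint from $X_1$, and that every $j\in M$ lies in exactly one set $S_i$.

\medskip
\noindent{\bf The third prices.} Define
\[
x_j=2e_j+\theta_j(h_j-e_j)\quad(j\in M),\qquad
x_k=\theta_j\Bigl(1-\frac{\theta_j}{2}\Bigr)\tau_k\quad(k\in T_j,\ j\in M),
\]
and let $x$ vanish elsewhere. One may think of $x_k$ as utility that a buyer other than $k$ sets aside for bundle $k$. Since $\theta_jh_j\le e_j$, we have $0\le x_j\le3e_j$ for $j\in M$. Let $z_i=x(S_i\cap M)$, and set
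\[
q_j=h_j+e_j\quad(j\in M),\qquad q_k=h_k+\frac{x_k-z_k}{2}\quad(k\in G\setminus M).
\]
These prices are positive, because $z_k\le\frac34\sigma(S_k)<h_k$. The next lemma shows that the utility guaranteed by any set of unsold bundles covers their price.

\begin{lemma}\label{lem:cover}
For every $Z\subseteq G$ we have $\sum_{i\in G}U_i(Z,q)\ge q(Z)$.
\end{lemma}
\begin{proof}
For $i\in G\setminus M$ we claim that
\begin{equation}\label{eq:first}
U_i(Z,q)\ \ge\ x(S_i\cap M\cap Z)+(2h_i-q_i-z_i)\,\one[i\in Z].
\end{equation}
If $i\in Z$, the right side is at most $2h_i-q_i$, which is her utility from bundle $i$. If $i\notin Z$, she can purchase $S_i\cap M\cap Z$. Each bundle $j$ in this set contributes at least $h_j+\sigma_j-q_j=3e_j\ge x_j$ to her utility.

A buyer $j\in M$ can purchase $\{j\}\cap Z$, or she can purchase $T_j\cap Z$. For $k\in T_j$ we have $q_k-h_k\le x_k/2\le\theta_j\tau_k/2$. So by \eqref{eq:tau} the second choice gives utility at least $(1-\theta_j/2)\,\tau(T_j\cap Z)$. Averaging the two choices with weights $1-\theta_j$ and $\theta_j$ yields
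\begin{equation}\label{eq:second}
U_j(Z,q)\ \ge\ (1-\theta_j)(h_j-e_j)\,\one[j\in Z]+x(T_j\cap Z).
\end{equation}

Add up \eqref{eq:first} and \eqref{eq:second}. On the right side, a bundle $j\in Z\cap M$ contributes $x_j+(1-\theta_j)(h_j-e_j)=h_j+e_j=q_j$. A bundle $k\in Z\setminus M$ contributes $2h_k-q_k-z_k+x_k=q_k$.
\end{proof}

\begin{lemma}\label{lem:total}
$q(G)>1.001$.
\end{lemma}
\begin{proof}
Since $z(G\setminus M)=x(M)$,
\[
q(G)=1+\sum_{j\in M}\Bigl(e_j-\frac{x_j}{2}+\frac{x(T_j)}{2}\Bigr).
\]
By \eqref{eq:tau} and $\theta_jh_j\le e_j$, the term of $j$ equals
\[
\frac{\theta_j}{2}\Bigl(e_j-h_j+\Bigl(1-\frac{\theta_j}{2}\Bigr)\tau(T_j)\Bigr)
\ \ge\ \frac{\theta_j}{2}\Bigl(e_j-\frac{\theta_jh_j}{2}-\frac{\sigma_j}{25}\Bigr)
\ \ge\ \frac{\theta_j}{2}\Bigl(\frac{\sigma_j}{8}-\frac{\sigma_j}{25}\Bigr)=0.0425\,d_j .
\]
By \eqref{eq:dM}, $q(G)>1+0.0425\cdot0.0375>1.001$.
\end{proof}

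\begin{proof}[Proof of Theorem~\ref{thm:bundle}]
If the first or the second prices have no bad run, the seller posts them. Otherwise she posts $q$. By Lemmas~\ref{lem:robust} and~\ref{lem:cover}, every run at $q$ has welfare at least $q(G)$, and by Lemma~\ref{lem:total} it is not bad. In each case she obtains at least $1.001=0.5005\cdot\OPT$.
\end{proof}

\end{document}
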